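# Identification and Estimation of Mixtures of Star-Shaped Distributions with Unknown Analytic Contours

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite mixtures of star-shaped distributions in dimension $d\ge2$ in which every component has its own unknown centre, contour and radius distribution. The contours are real-analytic but follow no parametric model. We prove that the distribution classes attached to finitely many centres and analytic star bodies are linearly independent if and only if no two of them have a contour in common. Consequently, if each centre is the barycentre of its star body, the mixture is identifiable and can be estimated consistently, including the number of components. No condition is placed on the radius distributions or on the overlap of the components. Identifiability fails for infinitely differentiable contours. Suppose further that the centres are distinct, the shapes are distinct, and the generators have $p\ge3$ polynomially decaying derivatives and are not flat to order $p-2$ at zero. Given bounds for the parameter class, we then estimate weights, centres and contours at rate $n^{-1/2}$ up to logarithms, and each component density at the one-dimensional rate $n^{-p/(2p+1)}$.

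**Keywords:** star-shaped distributions; nonparametric mixtures; identifiability; curse of dimensionality; abelian functional equations

**AMS Subject Classification:** 62H30; 62G07; 62G20; 60E05

## 1. Introduction

Star-shaped distributions extend the elliptically contoured ones by allowing the density contours to be dilates of a general star body [1,2]. Liebscher and Richter [3] estimated the generator nonparametrically and the contour within a parametric model, and obtained one-dimensional convergence rates away from the centre. Nonparametric estimators of the contour were given by Kamiya [4] and, for log-concave densities, by Xu and Samworth [5]. These papers treat a single population. Section 3.4 of [3] points to financial and biological data that resemble mixtures of star-shaped distributions and leaves their study to future work.

The first obstacle is identifiability, which amounts to linear independence of the components [6]. Holzmann, Munk and Gneiting [7] established it for several families of elliptical generators. Feng and Zhuang [8] estimate elliptical mixtures with an unknown generator and a shape matrix that are common to all components. Other nonparametric results rest on translates of one symmetric law [9,10], on independent coordinates [11], or on separation of the components [12]. None of these applies when overlapping components have different unknown contours and different unknown generators.

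The aim of this paper is to solve that problem for real-analytic contours. We give a necessary and sufficient condition for linear independence, deduce identifiability, and construct a consistent estimator. Under regularity conditions on the true mixture, we then show that the one-dimensional rate survives when both the component labels and the parametric contour model are removed.

Two representations of one mixture lead to an equation $\sum_j g_j(u_j(x))=0$. Such abelian functional equations, and the iterated integrals that solve them, are studied in web geometry; see Pirio [13] and Fazoli and Pereira [14]. Lemma 3 below is a result of that type, and we include a proof. Our functions $u_j$ need not be algebraic. The main observation is that, in a nontrivial relation, the behaviour at the centres forces the relevant contours to be algebraic. Their complex geometry then excludes the relation.

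Section 2 introduces the model and states the identifiability results. Section 3 describes the estimators and their convergence properties. All proofs are collected in Section 4.

## 2. Mixtures of Star-Shaped Distributions

### 2.1. The General Distribution Class

Throughout, $d\ge2$ and $\mathbb S$ is the unit sphere. A star body is a set $K=\{h_K\le1\}$, where $h_K$ is positively homogeneous of degree one, continuous, and positive outside the origin. We call $K$ *analytic* if $h_K$ is real-analytic on $\mathbb R^d\setminus\{0\}$, and *centred* if its barycentre is the origin. Symmetric bodies are centred.

Write $\phi_K=\ln h_K|_{\mathbb S}$. We fix the scale of $K$ by requiring $\int_{\mathbb S}\phi_K=0$. A *frame* is a pair $(\mu,K)$ consisting of a point and an analytic body with this scale. Its *contours* are the sets $\mu+r\,\partial K$, $r>0$.

Let $\nu$ be any probability measure on $(0,\infty)$. We denote by $\Phi_{\nu,K,\mu}$ the law of $\mu+RZ/h_K(Z)$, where $R\sim\nu$ and $Z$ is uniform on $K$ and independent of $R$. This law has the density $g(h_K(x-\mu))$ precisely when

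$$\nu(dr)=d\,\mathrm{vol}(K)\,r^{d-1}g(r)\,dr. \tag{1}$$

Let $\mathcal S(\mu,K)$ be the linear span of all $\Phi_{\nu,K,\mu}$ with the given frame. We consider mixtures

$$P=\sum_{j=1}^k\pi_j\,\Phi_{\nu_j,K_j,\mu_j},\qquad \pi_j>0, \tag{2}$$

with distinct frames; components with the same frame are merged. We write $h_j=h_{K_j}$, $\phi_j=\phi_{K_j}$ and $u_j(x)=h_j(x-\mu_j)$.

### 2.2. Identifiability

**Theorem 1.** *Let $(\mu_1,K_1),\dots,(\mu_k,K_k)$ be distinct frames. The spaces $\mathcal S(\mu_j,K_j)$ are linearly independent if and only if no two of the frames have a common contour.*

**Theorem 2.** *Within each of the following classes, $P$ determines $k$ and all $(\pi_j,\mu_j,K_j,\nu_j)$ in (2), up to order:*

*(a) the $K_j$ are analytic and centred, and the $\nu_j$ are arbitrary;*

*(b) the $K_j$ are analytic, and the $\nu_j$ have densities that are real-analytic on $(0,\infty)$.*

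Components may share their centre or their shape. In (a), no densities or moments are required.

### 2.3. Examples

**Example 1.** Ellipsoids, $l_q$-balls with even $q$, and the non-convex squared sine bodies of [3, Section 2.2] are analytic and centred. Part (b) also covers the non-concentric ellipsoids of [2]. Every body for which $\phi_K$ is a finite sum of spherical harmonics is analytic, so analytic bodies approximate every star body uniformly. Polytopes and the remaining $l_q$-balls are not covered.

**Example 2.** Analyticity cannot be replaced by infinite differentiability. Take non-zero $\chi_1,\chi_2\in C^\infty(\mathbb S)$ with disjoint supports, and put $h_{st}(x)=|x|\exp\{(s\chi_1+t\chi_2)(x/|x|)\}$. For every generator $g$,

$$g(h_{00})+g(h_{11})=g(h_{01})+g(h_{10}).$$

If the $\chi_i$ are even and small in $C^2$, the four bodies are symmetric and strictly convex. Distinct centres do not help. For $g=\mathbf 1_{[0,1]}$ and small non-negative bumps around two coordinate directions, the identity relates uniform distributions on four smooth convex bodies with four different barycentres.

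**Example 3.** The uniform distribution on a cube is a mixture of uniform distributions on smaller cubes. In particular, Theorem 2(a) fails for $d=1$. The uniform distribution on a ball is star-shaped about each interior point, so the centring in (a) cannot be dropped.

## 3. Estimation for Mixtures of Star-Shaped Distributions

Let $X_1,\dots,X_n$ be independent with law $P$, and let $\mathbb P_n$ be their empirical measure. Denote by $\phi^{[m]}$ the component of $\phi$ in the spherical harmonics of degree $m$. Let $\mathcal K_B$ be the set of centred bodies with

$$\phi_K^{[0]}=0,\qquad \|\phi_K^{[m]}\|_{L^2(\mathbb S)}\le Be^{-m/B}\quad(m\ge1).$$

A function on $\mathbb S$ is analytic exactly when its harmonic components decay geometrically [15]. Hence the $\mathcal K_B$ exhaust the centred analytic bodies. Each $\mathcal K_B$ is compact in every $C^s(\mathbb S)$.

### 3.1. A Consistent Estimator

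Let $\mathcal M(B,l)$ be the set of mixtures (2) with at most $l$ components, $|\mu_j|\le B$ and $K_j\in\mathcal K_B$. Call a mixture *compatible* if its distribution function is uniformly within $n^{-1/3}$ of that of $\mathbb P_n$.

Let $\hat B$ be the least integer $B$ for which $\mathcal M(B,B)$ has a compatible member. Let $\hat k$ be the least $l$ for which $\mathcal M(\hat B,l)$ has one. The estimator is any compatible member of $\mathcal M(\hat B,\hat k)$, and is arbitrary if there is none.

**Theorem 3.** *Let $P$ be any mixture (2) with centred analytic bodies. Almost surely, $\hat k=k$ for large $n$ and, after relabelling, $\hat\pi_j\to\pi_j$, $\hat\mu_j\to\mu_j$, $\hat h_j\to h_j$ uniformly on $\mathbb S$, and $\hat\nu_j\to\nu_j$ weakly.*

### 3.2. Assumptions Ensuring Convergence Rates

We now absorb the weights into the generators, so that $P$ has the density $f=\sum_jg_j(u_j)$. Fix an integer $p\ge3$ and constants $B,\tau>0$. Let $\mathcal G$ be the set of non-negative functions on $[0,\infty)$ with a Lipschitz derivative of order $p-1$ and

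$$|g^{(s)}(r)|\le B(1+r)^{-d-\tau-s}\quad\text{a.e.},\qquad 0\le s\le p.$$

**Assumption 1.** *The numbers $k,p,B,\tau$ are known, and $g_j\in\mathcal G$, $K_j\in\mathcal K_B$, $|\mu_j|\le B$ for all $j$.*

**Assumption 2.** *The centres $\mu_j$ are pairwise distinct, and so are the bodies $K_j$. For each $j$, $g_j^{(m)}(0)\ne0$ for some $1\le m\le p-2$.*

By Theorem 3, $k$ may be replaced by $\hat k$. For $p\ge4$ and suitable $B,\tau$, the conditions on $g_j$ hold for Gaussian and Student generators, and for the generator $(1+r)e^{-r}$ used in [3].

### 3.3. A Three-Step Estimator and Its Properties

Choose $\gamma\in(d,d+\tau)$ and put $w(x)=(1+|x|)^\gamma$. For functions on $\mathbb R^d$ and on $(0,\infty)$, respectively, we use the Hilbert norms

$$\|F\|^2=\int F^2w\,dx,\qquad \|\delta\|^2=\int_0^\infty\delta(r)^2r^{d-1}(1+r)^\gamma dr .$$

Both dominate the corresponding $L^1$-norms, since $\gamma>d$.

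Let $\mathcal H$ be the product Hilbert space of vectors $z=(\delta_j,y_j,v_j)_{j\le k}$, where $\|\delta_j\|<\infty$, $y_j\in L^2(\mathbb S)$ has mean zero, and $v_j\in\mathbb R^d$. Let $\mathcal H_N$ be the subspace in which the $y_j$ have degree at most $N$.

The parameters $\xi=(g_j,\phi_j,\mu_j)_j$ allowed by Assumption 1, with no restriction on the total mass, form a compact set $\Xi\subset\mathcal H$. Put $f_\xi=\sum_jg_j(u_j)$, and let $\xi_0$ be the true parameter. The linearization of $f_\xi$ is

$$L_\xi z=\sum_j\Big[\delta_j(u_j)+g_j'(u_j)\,(u_jy_j-v_j\cdot\nabla h_j)\Big]. \tag{3}$$

Here $y_j$ is extended homogeneously of degree zero, and $y_j$ and $\nabla h_j$ are evaluated at $x-\mu_j$.

Put $\varepsilon_n=n^{-p/(2p+1)}$ and $N=\lceil B\ln n\rceil$. Split the sample into three parts of nearly equal size, with empirical measures $\mathbb P^1,\mathbb P^2,\mathbb P^3$.

1. Let $\hat\xi$ minimize $\|f_\xi\|^2-2\mathbb P^1(wf_\xi)$ over a smallest $\varepsilon_n$-net of $\Xi$.

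2. For a bounded linear functional $\ell$, let $\psi_\ell$ be the function of least norm with $\langle\psi_\ell,L_{\hat\xi}z\rangle=\ell(z)$ on $\mathcal H_N$, or zero if none exists. Estimate $\ell(\xi_0)$ by
$$\tilde\ell=\ell(\hat\xi)+\mathbb P^2(w\psi_\ell)-\langle\psi_\ell,f_{\hat\xi}\rangle .$$
Apply this to the coordinates of $\mu_j$ and to the harmonic coefficients of $\phi_j$ up to degree $N$. Let $(\tilde\mu_j,\tilde K_j)$ be a nearest pair allowed by Assumption 1. Apply it also to $\int r^{d-1}g_j\,dr$, and multiply the result by $d\,\mathrm{vol}(\tilde K_j)$ to obtain $\tilde\pi_j$.

3. Keeping these frames fixed, let $(\tilde g_j)_j$ minimize $\|f_\xi\|^2-2\mathbb P^3(wf_\xi)$ over a smallest $\varepsilon_n$-net of $\mathcal G^k$.

Step 1 is a minimum contrast estimator in the sense of [16]. Step 2 is a one-step correction with sample splitting, as in [17].

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and put $\beta=(p+d)^2$. For all but finitely many $\gamma\in(d,d+\tau)$ we have, after relabelling and for every $j$,*

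$$|\tilde\pi_j-\pi_j|+|\tilde\mu_j-\mu_j|+\sup_{\mathbb S}|\tilde h_j-h_j|=O_P\big(n^{-1/2}(\ln n)^{\beta+2d}\big),$$

$$\int\big|\tilde g_j(\tilde h_j(x-\tilde\mu_j))-g_j(h_j(x-\mu_j))\big|\,dx=O_P\big(n^{-p/(2p+1)}\big).$$

The exceptional values of $\gamma$ depend only on the true bodies, and are avoided almost surely by drawing $\gamma$ uniformly. The second rate is the usual one for a univariate density with $p$ derivatives, which is the problem that remains when labels, centres and contours are all given. The theorem concerns a fixed mixture. We claim neither uniformity as components merge nor computational efficiency.

## 4. Proofs

### 4.1. Proof of Auxiliary Statements

The first lemma is a Wronskian argument of the kind used for powers of polynomials in [18].

**Lemma 1.** *Let finitely many functions $h_j\not\equiv0$ and $y_{jl}$ be meromorphic near a point of $\mathbb R^d$. Suppose that $h_i/h_j$ is non-constant for $i\ne j$, and that $(y_{jl})_l$ is linearly independent for each $j$. Define polynomials in $\lambda$ by*

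$$W_{\alpha,jl}(\lambda,x)=h_j^{-\lambda}\,\partial^\alpha(y_{jl}h_j^\lambda).$$

*There are a real point $x_0$ and multi-indices $\alpha$ for which $(W_{\alpha,jl})$ is a square matrix whose determinant $D$ satisfies $D(\cdot,x_0)\not\equiv0$. In particular, the functions $y_{jl}h_j^m$ are linearly independent for all large $m$.*

**Proof.** Choose $x_0$ at which all functions are holomorphic, the $h_j$ do not vanish, and the vectors $\eta_j=\nabla h_j(x_0)/h_j(x_0)$ are distinct. For each $j$, change the basis $(y_{jl})_l$ so that the lowest homogeneous Taylor parts $y^0_{jl}$ at $x_0$ are linearly independent. Let $n_{jl}$ be their degrees. As $\lambda\to\infty$,

$$\lambda^{n_{jl}}\,y_{jl}(x_0+z/\lambda)\,\big(h_j(x_0+z/\lambda)/h_j(x_0)\big)^\lambda\longrightarrow y^0_{jl}(z)\,e^{\eta_j\cdot z}$$

locally uniformly on $\mathbb C^d$. The limits are linearly independent, so some square matrix of their derivatives at $0$ is nonsingular. The corresponding derivatives on the left are $\lambda^{n_{jl}-|\alpha|}W_{\alpha,jl}(\lambda,x_0)$. □

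**Lemma 2.** *Let a family of derivations act on a field $\Lambda$ and, by the Leibniz rule, on a $\Lambda$-vector space $V$. If $V$ is spanned by vectors annihilated by the family, then so is every subspace that is stable under the family.*

**Proof.** Choose a basis of annihilated vectors. Every subspace is spanned by its non-zero vectors of minimal support in this basis. Scale such a vector so that one coordinate equals $1$. Each derivation maps it to a vector of the subspace with smaller support, hence to zero. □

A germ is *algebraic* if it is algebraic over the rational functions. Let $\mathcal N$ be the smallest set of meromorphic germs at a given point of $\mathbb C$ that contains the algebraic germs, is closed under addition and under multiplication by algebraic germs, and contains $b$ whenever it contains $b'$. Induction over the construction of $b\in\mathcal N$ gives two properties.

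- **(N1)** The germ $b$ can be continued along every path that avoids a certain finite set.
- **(N2)** Each continuation grows at most polynomially in sectors at infinity. Hence $b$ is a polynomial if it is entire.

**Lemma 3.** *Let $u_1,\dots,u_k$ be algebraic and holomorphic near $x_0$, with $\nabla u_1(x_0)\neq0$ and $\nabla u_1(x_0),\nabla u_i(x_0)$ linearly independent for each $i>1$. Let $\Lambda$ be the field of algebraic meromorphic germs at $x_0$, and let $M_j$ be the $\Lambda$-span of the meromorphic functions of $u_j$. If $A_j\in M_j$ and $\sum_jA_j\in\Lambda$, then $A_1$ is a $\Lambda$-linear combination of functions $b(u_1)$ with $b\in\mathcal N$.*

**Proof.** Put $M^i=\Lambda+M_2+\dots+M_i$ and $V^i=M_1\cap M^i$. Then $V^1=\Lambda$ and $A_1\in V^k$. These spaces are stable under differentiation. We show by induction that $V^i$ is spanned by functions $b(u_1)$ with $b\in\mathcal N$.

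Complete $(u_1,u_i)$ by linear forms to a coordinate system $(z_1,\dots,z_d)$, and write $\partial_s=\partial/\partial z_s$. Lemma 2, applied to $V^i\subset M_1$ and $\partial_2,\dots,\partial_d$, shows that $V^i$ is spanned by functions $b(u_1)$. Fix one of them.

The space $V^i/V^{i-1}$ embeds in $M^i/M^{i-1}$, which is spanned by vectors annihilated by $\partial_1$. A second application of Lemma 2 gives

$$b(u_1)=n_0+\sum_s\lambda_sn_s,\qquad \lambda_s\in\Lambda,\quad n_0\in V^{i-1},\quad \partial_1n_s\in V^{i-1}.$$

Give $z_2,\dots,z_d$ generic fixed values near the base point. Algebraic germs then become algebraic functions of $z_1$. By induction, $n_0$ and $\partial_1n_s$ become elements of $\mathcal N$. Hence so do the $n_s$, and $b\in\mathcal N$. □

### 4.2. Proving Identifiability

An *angular function* is a complex-valued analytic function on $\mathbb R^d\setminus\{0\}$ that is positively homogeneous of degree zero. For a measure $g$ on $(0,\infty)$, the symbol $g(u_j)$ denotes the pull-back in the sense of distributions. With this convention, (1) applies to every $\nu$. We admit angular factors because they occur in (3).

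**Proposition 1.** *Let $(\mu_j,K_j)$ be finitely many distinct frames. For each $j$, let $(y_{jl})_l$ be a basis of a finite-dimensional space $Y_j$ of angular functions. Let $g_{jl}$ be complex Radon measures on $(0,\infty)$ with $\int r^{d-1}d|g_{jl}|<\infty$. Put*

$$F_j=\sum_lg_{jl}(u_j)\,y_{jl}(\cdot-\mu_j),$$

*and suppose that $\sum_jF_j=0$ outside the centres. If no two frames have a common contour, or if all $g_{jl}$ are analytic functions, then all $g_{jl}$ vanish.*

**Proof.** When working at one centre, we take it as the origin.

*Step 1. The $g_{jl}$ are analytic on $(0,\infty)$.* Let $\Gamma=\{u_j=r_0\}$ be a contour belonging to no other frame. For $i\ne j$, the function $u_i$ is analytic on the connected manifold $\Gamma\setminus\{\mu_i\}$. It is not constant there, since otherwise $\Gamma$ would be an open and closed subset of a contour of frame $i$. Its critical points are therefore nowhere dense. So $\Gamma$ contains a *transversal point*: a point $x_0$, not a centre, at which $\nabla u_j$ is parallel to no other $\nabla u_i$. Small contours belong to only one frame, so transversal points exist under either hypothesis.

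Suppose that there are no common contours. We use two facts on the analytic wave front set [19, Sections 8.4 and 8.5]. For an analytic function times a pull-back by an analytic submersion $u$, it consists of multiples of $\nabla u$. A distribution is analytic near any point over which this set is empty.

Since $F_j=-\sum_{i\ne j}F_i$, these facts show that $F_j$ is analytic near $x_0$. The $y_{jl}$ are linearly independent on every open set of directions. Integrating $F_j$ over the direction against a dual system of test functions shows that each $g_{jl}$ is analytic near $r_0$.

*Step 2. Expansion at a centre.* Let $I$ be the set of indices with a given centre. The quotients of distinct $h_j$, $j\in I$, are non-constant. The other summands are analytic near this centre. Hence $F=\sum_{j\in I}F_j$ has a convergent expansion $\sum_mH_m$ into homogeneous polynomials.

Take $x_0$, $W$ and $D$ from Lemma 1. Put $\mathsf E=t\,d/dt$ and $G_{jl}(t)=g_{jl}(th_j(x_0))$. The chain rule and homogeneity give

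$$\sum_{j\in I}\sum_lW_{\alpha,jl}(\mathsf E,x_0)\,G_{jl}(t)=t^{|\alpha|}(\partial^\alpha F)(tx_0). \tag{4}$$

By Cramer's rule, $D(\mathsf E,x_0)G_{jl}$ is a convergent power series near $0$. Divide its $m$-th coefficient by $D(m,x_0)$ for large $m$. The resulting series differs from $G_{jl}$ by a function annihilated by a non-zero polynomial in $\mathsf E$. Thus

$$g_{jl}=a_{jl}+e_{jl}\quad\text{on }(0,\infty).$$

Here $e_{jl}$ is a finite linear combination of functions $r^\lambda(\ln r)^s$, and $a_{jl}$ is analytic on $[0,\infty)$ with Taylor series $\sum_{m\ge m_0}a_{jlm}r^m$. We may enlarge $m_0$ by moving terms into $e_{jl}$.

Along every ray, $\sum_{j\in I,\,l} e_{jl}(h_j)y_{jl}$ is analytic at $0$ and is annihilated by one fixed polynomial in $\mathsf E$. It is therefore a polynomial of bounded degree on the ray. For large $m_0$ we obtain

$$\sum_{j\in I}q_{jm}h_j^m=H_m\quad(m\ge m_0),\qquad q_{jm}=\sum_la_{jlm}y_{jl}\in Y_j. \tag{5}$$

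Put $A_j=\sum_la_{jl}(u_j)y_{jl}(\cdot-\mu_j)$. By (5) and analyticity, $F-\sum_{j\in I}A_j$ is a polynomial. Summing over the centres shows that

$$\sum_jA_j\ \text{ is a polynomial.} \tag{6}$$

Let $J$ be the set of $j$ with $q_{jm}\neq0$ for infinitely many $m$. After enlarging $m_0$, we have $A_j=0$ for $j\notin J$.

It suffices to show that $J$ is empty. In that case $t\mapsto e^{dt}g_{jl}(e^t)$ is an integrable exponential polynomial on $\mathbb R$. Its Fourier transform is continuous and is annihilated by multiplication by a non-zero polynomial, so it vanishes.

*Step 3. The contours with $j\in J$ are algebraic.* Let $\mathbb L$ be the field generated over $\mathbb C(x)$ by the $h_j$ and $y_{jl}$, $j\in I$. Apply to (5) a derivation $\mathsf d$ of $\mathbb L$ that vanishes on $\mathbb C(x)$:

$$\sum_{j\in I}\big(\mathsf dq_{jm}+m\,q_{jm}\,\mathsf dh_j/h_j\big)h_j^m=0 .$$

The brackets lie in finite-dimensional complex vector spaces that do not depend on $m$. By Lemma 1, each bracket vanishes for large $m$.

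These derivations form a finite-dimensional $\mathbb L$-space, and their common kernel consists of the algebraic elements. Hence $q_{jm}h_j^m$ is algebraic for $m\ge m_0$, after enlarging $m_0$.

For $j\in J$, a linear dependence among the non-zero $q_{jm}=(q_{jm}h_j^m)h_j^{-m}$ is an equation for $h_j$ with algebraic coefficients. So $h_j$ and all $q_{jm}$ are algebraic. We discard the indices outside $J$ and replace $Y_j$ by the span of the $q_{jm}$. From now on, all $h_j$ and $y_{jl}$ are algebraic.

*Step 4. The $a_{jl}$ belong to $\mathcal N$.* Apply Lemma 3 to (6) at a transversal point of frame $j$, and restrict $A_j$ to generic nearby rays from $\mu_j$. This gives $\sum_la_{jl}\,y_{jl}(\omega)\in\mathcal N$ for generic $\omega$ in an open subset of $\partial K_j$. Using several such $\omega$, we get $a_{jl}\in\mathcal N$.

Let $E$ be a finite set for which (N1) holds for all $a_{jl}$. By (N2) and the definition of $J$, for each $j\in J$ the vector power series $a_j=(a_{jl})_l$ has a finite radius of convergence.

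*Step 5. The conjugates of $h_i$.* Fix $i\in I$. Let $\mathbb L$ now be a finite Galois extension of $\mathbb C(x)$ containing the $h_j$ and $y_{jl}$, $j\in I$, realized by meromorphic germs at a generic real point. For an automorphism $\sigma$, (5) gives

$$\sum_j\sigma(q_{jm})(\sigma h_j)^m=\sum_jq_{jm}h_j^m .$$

Collect proportional functions among the $\sigma h_j$ and $h_j$, and apply Lemma 1. Since $q_{im}\ne0$ infinitely often, there are $i'\in I$ and $\zeta\in\mathbb C\setminus\{0\}$ with

$$\sigma h_i=\zeta h_{i'},\qquad \zeta^m\sigma(q_{im})=q_{i'm}\quad\text{for large }m. \tag{7}$$

We next show that $h_i$ is integral over $\mathbb C[x]$. Differentiating (5) and using Cramer's rule gives

$$D(m,x)\,a_{ilm}\,h_i^m=\sum_\alpha C_{\alpha l}(m,x)\,\partial^\alpha H_m .$$

Here $D\not\equiv0$ is the determinant of Lemma 1 for the reduced family, and $D$ and $C_{\alpha l}$ are polynomials in $m$ over $\mathbb L$.

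Let $\mathrm{ord}$ be a discrete valuation of $\mathbb L$ that is non-negative on $\mathbb C[x]$. The order of the right side is bounded below. For all but finitely many $m$, the order of $D(m,x)$ equals the least order of its coefficients. Thus $m\,\mathrm{ord}(h_i)$ is bounded below for infinitely many $m$, and $\mathrm{ord}(h_i)\ge0$. The integral closure of $\mathbb C[x]$ in $\mathbb L$ is the intersection of these valuation rings, which proves integrality.

The minimal polynomial of $h_i$ is therefore an irreducible homogeneous polynomial in $(x,z)$ with real coefficients, and

$$\Pi_i(x,z)=\prod_s\big(z-\zeta_sh_{i_s}(x)\big),\qquad x\in\mathbb R^d\setminus\{0\}. \tag{8}$$

By homogeneity, $-h_i(-x)$ is one of its roots. So the $\zeta_s$ include $1$ and a negative number.

Call $i$ *real* if all $\zeta_s$ are real. Otherwise, $\Pi_i$ has roots $\zeta h_{i'}$ and $\bar\zeta h_{i'}$ with $\rho=\bar\zeta/\zeta\ne1$. By irreducibility, $\Pi_i(x,\rho z)$ is then a constant multiple of $\Pi_i(x,z)$.

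*Step 6. Complex contours.* Put $V_i(c)=\{x\in\mathbb C^d:\Pi_i(x-\mu_i,c)=0\}$. For $c\ne0$ this is an irreducible hypersurface, while $V_i(0)$ is a cone with vertex $\mu_i$.

Let $c\ne0$, $\mu_j\ne\mu_i$ and $v=\mu_j-\mu_i$. By (8),

$$\mathcal Z=\{t\in\mathbb C:\mu_i+tv\in V_i(c)\}=\{c/(\zeta_sh_{i_s}(v))\}_s .$$

This set is finite and has at least two points. Hence $V_i(c)$ is not a cone with vertex $\mu_j$. Being irreducible, it lies in no hypersurface that is such a cone.

If $i$ is real, then $\mathcal Z\subset c\mathbb R$. If not, $\mathcal Z$ is invariant under multiplication by $\rho$, so its arithmetic mean is $0$.

Suppose that $V_i(c)=V_j(c')$ with $c'\neq0$. By the same reasoning, $\mathcal Z\subset1+c'\mathbb R$ if $j$ is real, and $\mathcal Z$ has mean $1$ otherwise. It follows that $i$ and $j$ cannot both be non-real. Moreover, if $i$ is real, the line $c\mathbb R$ contains $1$ in either case, so $c$ is real.

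Call $c\ne0$ *free for $i$* if $V_i(c)$ differs from every $V_j(c')$ with $j\in J$, $\mu_j\ne\mu_i$ and $c'\ne0$. We have shown:

- for a real index, every non-real $c$ is free;
- if $J$ contains no real index, every $c\neq0$ is free for every index.

*Step 7. Continuation.* Let $c$ lie on the circle of convergence of $a_i$ and be free for $i$. We show that $c$ is not a singular point.

For $\mu_j\ne\mu_i$, the functions $u_j$ and $y_{jl}(\cdot-\mu_j)$ can be continued along all paths outside a cone with vertex $\mu_j$. This cone is the zero set of the leading coefficients and discriminants of their minimal polynomials. Let $\Sigma$ be the union of these cones and of the $V_j(c')$ with $\mu_j\neq\mu_i$, $c'\in E$. By Step 6, $V_i(c)\not\subset\Sigma$.

Since $\Pi_i$ is the minimal polynomial of $h_i$, the points $\mu_i+c\omega$, with $\omega$ in any open subset of $\partial K_i$, are Zariski dense in $V_i(c)$. Hence $\mu_i+c\omega\notin\Sigma$ for generic $\omega\in\partial K_i$. For generic $\omega$ we also have $c\,h_j(\omega)\notin E$ for all $j\ne i$ with $\mu_j=\mu_i$.

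Restrict (6) to the ray $x=\mu_i+t\omega$, on which $A_i=\sum_la_{il}(t)y_{il}(\omega)$. Every other term can be continued in $t$ along all paths avoiding a finite set that does not contain $c$. Taking several $\omega$ shows that the same is true of each $a_{il}$. Continuation along a path inside the disc of convergence that ends at $c$ shows that $c$ is not singular.

Suppose now that $i\in J$ is real. Non-real points of the circle of convergence are free. The positive point is not singular, because $a_i$ is analytic on $[0,\infty)$. For the negative point, use (7) with $\sigma h_i=-h_i(-x)$, so that $\zeta<0$. The $\sigma y_{il}$ are linearly independent. Hence each $a_{il}(\zeta r)$ is, up to a polynomial, a linear combination of the $a_{i'l'}(r)$, which are analytic on $[0,\infty)$. The circle therefore carries no singular point, which is impossible.

Thus $J$ contains no real index. But then every $c\ne0$ is free, and any $i\in J$ gives the same contradiction. Hence $J$ is empty. □

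**Proof of Theorems 1 and 2.** Sufficiency in Theorem 1 is Proposition 1 with $Y_j=\mathbb C$. If two frames share a contour, the uniform distribution on the body it encloses belongs to both spaces. This proves necessity.

For Theorem 2, subtract two representations and collect equal frames. Two centred frames with a common contour have the same centre, namely the barycentre of the enclosed body, and hence coincide. So Proposition 1 applies in both (a) and (b). It shows that the measure $\pi_j\nu_j$ attached to each frame is the same in both representations. □

### 4.3. Proving Consistency

**Proof of Theorem 3.** By the exponential inequality for Vapnik–Chervonenkis classes [20], $P$ is almost surely compatible for all large $n$. Hence $\hat B$ is bounded, and the estimated mixtures converge weakly to $P$. In particular, the measures $\hat\pi_j\hat\nu_j$ are tight.

Every subsequence has a further subsequence along which $\hat B$ and $\hat k$ are constant, the frames converge, and the $\hat\pi_j\hat\nu_j$ converge weakly on $[0,\infty)$. The limits have no mass at $0$, because $P$ has no atoms. They therefore represent $P$.

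By Theorem 2(a), all $k$ true frames occur among the limit frames. Thus $\hat k\ge k$ and $P\in\mathcal M(\hat B,k)$. Minimality gives $\hat k=k$, and Theorem 2(a) identifies all the limits. □

### 4.4. Proving Stability

Assumptions 1 and 2 hold from now on. The letters $C$ and $c$ denote positive constants that may change from line to line. The $C^s$-norm is the essential supremum of the derivatives up to order $s$. Uniformly on $\Xi$, the operator $L_\xi$ is bounded and $\|\delta(u_j)\|\asymp\|\delta\|$.

**Lemma 4.** *For $\xi,\bar\xi\in\Xi$ and $\Delta=\|\bar\xi-\xi\|$,*

$$\|f_{\bar\xi}-f_\xi-L_\xi(\bar\xi-\xi)\|\le C\Delta^{4/3}.$$

**Proof.** It suffices to consider small $\Delta$ and one component, with increment $(\delta,y,v)$. The function $y$ is bounded in every Sobolev norm, so interpolation gives $\|y\|_{C^1}\le C\Delta^{9/10}$. The Hessian of $h$ is $O(1/|x|)$, and $\min(|v|,|v|^2/u)\le|v|^{3/2}u^{-1/2}$. Hence $|\bar u-u|\le C\Delta^{9/10}(1+u)$ and

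$$\bar u-u=uy-v\cdot\nabla h+O\big(\Delta^{9/5}(1+u)+\Delta^{3/2}u^{-1/2}\big).$$

Taylor's formula gives

$$\bar g(\bar u)-g(u)=\delta(u)+\big(g'(u)+\delta'(u)\big)(\bar u-u)+O\big(\Delta^{9/5}(1+u)^{-d-\tau}\big).$$

Comparing $\delta'$ with its difference quotient of step $t(1+r)$ yields $\|(1+r)\delta'\|\le2\|\delta\|/t+Ct$. Take $t=\Delta^{1/2}$, and note that $u^{-1/2}$ is locally square integrable. □

The next lemma is analogous to the compactness property used for additive models [21].

**Lemma 5.** *Let $x_0$ be a transversal point of frame $j$. There are a neighbourhood $U$ of $x_0$ and an open interval $\mathcal I\ni u_j(x_0)$ with the following property. If $\sum_i\delta_i(u_i)+G=e$ on $U$, then $\delta_j=\delta^\circ+\delta^*$ on $\mathcal I$, where*

$$\|\delta^*\|_{L^2(\mathcal I)}\le C\|e\|_{L^2(U)},\qquad \|\delta^\circ\|_{C^{p-1}(\mathcal I)}\le C\Big(\sum_i\|\delta_i(u_i)\|_{L^2(U)}+\|G\|_{C^{p-1}(U)}\Big).$$

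*The same $U$, $\mathcal I$ and $C$ serve for all sufficiently small $C^{p+2}$-perturbations of the $u_i$.*

**Proof.** Multiply the equation by a smooth non-negative bump function at $x_0$, and push it forward by $u_j$. The $j$-th term becomes $\kappa(r)\delta_j(r)$, where $\kappa$ is smooth and positive near $u_j(x_0)$. For $i\ne j$, coordinates beginning with $(u_j,u_i)$ show that the $i$-th term becomes $\int\kappa_i(r,t)\delta_i(t)\,dt$ with a smooth kernel. The push-forward is bounded in $L^2$ and in $C^{p-1}$. Now divide by $\kappa$. □

Put $T_\xi\delta=\sum_j\delta_j(u_j)$. The exclusion of finitely many weights in the next lemma follows the idea of [22].

**Lemma 6.** *For all but finitely many $\gamma$ there is $c>0$ such that $\|T_\xi\delta\|\ge c\|\delta\|$ for all $\delta$ and all $\xi\in\Xi$ near $\xi_0$.*

**Proof.** Apply Lemma 1 to the true $h_1,\dots,h_k$, with all angular factors equal to $1$. Exclude those $\gamma$ for which $D(\cdot,x_0)$ has a root with real part $-(d+\gamma)/2$. Choose $0<\eta<\gamma-d$ such that no root has its real part within $\eta$ of this number.

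Suppose that the claim fails. Then there are $\xi_n\to\xi_0$ and $\delta_n$ with $\|\delta_n\|=1$, such that $e_n=T_{\xi_n}\delta_n$ satisfies $\|e_n\|\le1/n$.

Put $\mathcal I_0=(0,2]$ and $\mathcal I_l=(2^l,2^{l+1}]$ for $l\ge1$. Let $m_l$ and $\bar m_l$ be the contributions of $r\in\mathcal I_l$ to $\|\delta_n\|^2$ and of $|x|\in\mathcal I_l$ to $n^2\|e_n\|^2$. Since

$$\sum_l\sum_{l'}2^{-\eta|l-l'|}(m_{l'}+\bar m_{l'})\le C\sum_lm_l,$$

there is an index $l_n$ with $m_{l_n}>0$ and

$$m_l+\bar m_l\le C\,2^{\eta|l-l_n|}\,m_{l_n}\quad\text{for all }l. \tag{9}$$

Passing to a subsequence, we have one of two cases.

*Case 1: $l_n$ is constant.* Divide $\delta_n$ and $e_n$ by $m_{l_n}^{1/2}$. By (9), $e_n\to0$ in $L^2_{\rm loc}$. The true frames have no common contour. So Lemma 5 and the Arzelà–Ascoli theorem give a subsequence of $\delta_n$ converging in $L^2_{\rm loc}(0,\infty)$.

No mass concentrates at $r=0$. Indeed, near $\mu_j$ the $j$-th term equals $e_n$ minus the other terms, whose arguments stay away from zero. The limit $\delta$ is therefore non-zero and satisfies $\sum_j\delta_j(u_j)=0$. By (9) and $\eta<\gamma-d$, it is integrable against $r^{d-1}$. This contradicts Proposition 1.

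*Case 2: $l_n\to\infty$.* Rescale $x$ and $r$ by $2^{-l_n}$, and normalize $\delta_n$ in $L^2(1,2)$. The rescaled frames tend to $(0,K_j)$. These have no common contour, since the $K_j$ are distinct. As before, we obtain a non-zero limit with $\sum_j\delta_j(h_j)=0$ on $\mathbb R^d\setminus\{0\}$.

Step 1 above and (4) with $F=0$ give $D(\mathsf E,x_0)\delta_j=0$. Thus $\Theta_j(t)=e^{t(d+\gamma)/2}\delta_j(e^t)$ is an exponential polynomial, and all its exponents have real parts larger than $\eta$ in modulus. But (9) gives $\int_t^{t+1}|\Theta_j|^2\le Ce^{\eta|t|}$ for all real $t$. This forces $\Theta_j=0$ for all $j$, a contradiction. □

**Lemma 7.** *For $\gamma$ as in Lemma 6 there is $c>0$ such that, for every $N\ge1$, $\xi\in\Xi$ and $z\in\mathcal H_N$,*

$$\|\xi-\xi_0\|^{1/2}\le cN^{-\beta}\quad\Longrightarrow\quad\|L_\xi z\|\ge cN^{-\beta}\|z\| .$$

**Proof.** Otherwise there are sequences $\xi$, $N$ and $z=(\delta,y,v)\in\mathcal H_N$, whose index we suppress, with $\|z\|=1$ and

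$$\|\xi-\xi_0\|^{1/2}+\|e\|=o(N^{-\beta}),\qquad e=L_\xi z .$$

Put $M=N^{p+d}$. The Sobolev embedding gives $\|y_j\|_{C^{p-1}}\le CM$. Hence $G_j=g_j'(u_j)(u_jy_j-v_j\cdot\nabla h_j)$ has $C^{p-1}$-norm at most $CM$ on compact sets away from the $j$-th centre.

Fix $j$. For each $i\ne j$, apply Lemma 5 on the true contour of frame $i$ that passes through the true $j$-th centre. On a fixed ball around that centre we obtain

$$\delta_j(u_j)+G_j=\Psi+e^*,\qquad \|\Psi\|_{C^{p-1}}\le CM,\quad\|e^*\|_{L^2}\le C\|e\| . \tag{10}$$

Write $\Psi=Q+O(M|x-\mu_j|^{p-1})$, where $Q$ is a polynomial of degree at most $p-2$ with coefficients $O(M)$.

Let $h$ be the true $j$-th Minkowski functional. Let $Y_j$ be the span of its first partial derivatives and of the functions $x^\alpha/h^{|\alpha|}$, $|\alpha|\le p-2$. This is a fixed finite-dimensional space of angular functions that contains the constants. By interpolation, $\|h_j-h\|_{C^1(\mathbb S)}\le C\|\xi-\xi_0\|^{1/2}$.

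On the contour $u_j=r$, equation (10) therefore shows that $rg_j'(r)y_j$ differs from an element of $Y_j$ by $e^*+O(Mr^{p-1}+M\|\xi-\xi_0\|^{1/2})$. Integration over $0<r<\epsilon$ gives

$$\mathrm{dist}_{L^2(\mathbb S)}(y_j,Y_j)^2\int_0^\epsilon r^{d+1}g_j'(r)^2dr\le C\big(M^2\epsilon^{d+2p-2}+\|e\|^2+M^2\|\xi-\xi_0\|\big).$$

The generators converge in $C^{p-1}[0,1]$. By Assumption 2, one Taylor coefficient of $g_j'$ of order at most $p-3$ stays away from zero. Equivalence of norms on polynomials then bounds the integral below by $c\,\epsilon^{d+2p-4}$ for small $\epsilon$.

Take $\epsilon=\epsilon_0/M$ with $\epsilon_0$ small and fixed. Since $M^{p+d}=N^\beta$, we get $\mathrm{dist}(y_j,Y_j)\le C\epsilon_0+o(1)$. Hence this distance tends to zero.

Along a subsequence, $y_j$ therefore converges in norm to an element of $Y_j$, $v_j$ converges, and $\delta$ converges weakly. The limit satisfies $L_{\xi_0}(\delta,y,v)=0$. By Proposition 1, each summand in (3) vanishes separately:

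$$\delta_j(r)+g_j'(r)\,(ry_j-v_j\cdot\nabla h_j)=0\quad\text{for almost all }r .$$

As $g_j'\ne0$ on some interval, both $y_j$ and $v_j\cdot\nabla h_j$ are constant. The mean of $y_j$ is zero, so $y_j=0$. If $v_j\ne0$, Euler's identity gives $v_j\cdot\nabla h_j(\pm v_j)=\pm h_j(\pm v_j)$, which is not constant. Hence $v_j=0$.

Returning to the subsequence, we have $y\to0$ and $v\to0$, and therefore $T_\xi\delta\to0$. Lemma 6 gives $\delta\to0$, which contradicts $\|z\|=1$. □

### 4.5. Proving the Convergence Rates

**Proof of Theorem 4.** *Entropy.* On $[2^l,2^{l+1}]$, the rescaled functions $2^{l(d+\tau)}g(2^l\cdot)$, $g\in\mathcal G$, lie in a fixed $C^p$-ball. Such a ball has uniform $\epsilon$-entropy $O(\epsilon^{-1/p})$ [20, Theorem 2.7.1]. Use accuracy $\epsilon2^{l\tau/4}$ on the $l$-th interval and accuracy $\epsilon$ on $[0,1]$. Since $\gamma<d+\tau$, this shows that $\mathcal G$ has $\epsilon$-entropy $O(\epsilon^{-1/p})$ in $\|\cdot\|$.

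The entropy of $\mathcal K_B$ is $O((\ln1/\epsilon)^d)$. Both nets in Section 3.3 thus have logarithmic size $O(n\varepsilon_n^2)$. By Lemma 4, the map $\xi\mapsto f_\xi$ is Lipschitz.

*Minimum contrast.* Let $F^*$ be the function in a net that is closest to $f$, and let $\hat F$ be the minimizer. For $s=1$ or $s=3$,

$$\|\hat F-f\|^2\le\|F^*-f\|^2+2(\mathbb P^s-P)\big(w(\hat F-F^*)\big).$$

The functions $wf_\xi$ are uniformly bounded. Therefore

$$\mathrm{Var}\big(w(X)\psi(X)\big)\le C\|\psi\|^2\quad\text{for every }\psi. \tag{11}$$

Bernstein's inequality and a union bound over the net show that, with probability tending to one, the empirical term is at most $C(\varepsilon_n\|\hat F-F^*\|+\varepsilon_n^2)$. Hence

$$\|\hat F-f\|\le C\big(\varepsilon_n+\|F^*-f\|\big). \tag{12}$$

*First step.* By (12), $\|f_{\hat\xi}-f\|=O_P(\varepsilon_n)$. Compactness of $\Xi$ and Theorem 2(a) show that, after relabelling, $\Delta=\|\hat\xi-\xi_0\|\to0$ in probability.

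Truncate the contour part of $\hat\xi-\xi_0$ at degree $\lceil2B\ln(1/\Delta)\rceil$. The error is $O(\Delta^2)$. Lemmas 4 and 7, applied at $\xi_0$, give

$$\|f_{\hat\xi}-f\|\ge c\Delta(\ln1/\Delta)^{-\beta}-C\Delta^{4/3}.$$

Consequently $\Delta=O_P(\varepsilon_n(\ln n)^\beta)$. Since $p\ge3$, it follows that $\Delta^{4/3}=o_P(n^{-1/2})$.

*Second step.* With probability tending to one, Lemma 7 applies at $\hat\xi$ with $N=\lceil B\ln n\rceil$. By the Riesz representation theorem, $\psi_\ell$ exists and $\|\psi_\ell\|\le CN^\beta$ for all functionals used.

Truncation at degree $N$ changes $\xi_0-\hat\xi$ by $O(1/n)$ and does not change these functionals. Lemma 4 yields

$$\tilde\ell-\ell(\xi_0)=(\mathbb P^2-P)(w\psi_\ell)+O\big(N^\beta(\Delta^{4/3}+n^{-1})\big).$$

By (11), the conditional variance of the first term is $O(N^{2\beta}/n)$. There are $O(N^{d-1})$ functionals, so their joint Euclidean error is $O_P(N^{\beta+d}n^{-1/2})$.

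Passing to a nearest admissible frame at most doubles the error. On $\mathcal K_B$, the Sobolev embedding gives

$$\|\tilde\phi_j-\phi_j\|_\infty\le CN^d\big(\|\tilde\phi_j-\phi_j\|_{L^2}+n^{-1}\big).$$

The volume is a Lipschitz function of $\phi_j$ on $\mathcal K_B$. This proves the first assertion.

*Third step.* Let $\xi^*$ consist of the true generators and the estimated frames. Then $\|f_{\xi^*}-f\|=o_P(\varepsilon_n)$. Applying (12) conditionally on the first two parts of the sample, we obtain

$$\|T_{\xi^*}(\tilde g-g)\|=O_P(\varepsilon_n).$$

Lemma 6 gives $\|\tilde g_j-g_j\|=O_P(\varepsilon_n)$ for every $j$. The second assertion follows from Lemma 4, applied to one component at a time, since $\|\cdot\|$ dominates the $L^1$-norm. □

## References

1. Fernández, C.; Osiewalski, J.; Steel, M.F.J. Modeling and inference with $v$-spherical distributions. *J. Am. Stat. Assoc.* **1995**, *90*, 1331–1340.
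2. Richter, W.-D. Geometric disintegration and star-shaped distributions. *J. Stat. Distrib. Appl.* **2014**, *1*, 20.
3. Liebscher, E.; Richter, W.-D. Estimation of star-shaped distributions. *Risks* **2016**, *4*, 44.
4. Kamiya, H. Estimation of the shape of the density contours of star-shaped distributions. arXiv:1701.05994, 2017.
5. Xu, M.; Samworth, R.J. High-dimensional nonparametric density estimation via symmetry and shape constraints. arXiv:1903.06092, 2019.
6. Yakowitz, S.J.; Spragins, J.D. On the identifiability of finite mixtures. *Ann. Math. Stat.* **1968**, *39*, 209–214.
7. Holzmann, H.; Munk, A.; Gneiting, T. Identifiability of finite mixtures of elliptical distributions. *Scand. J. Stat.* **2006**, *33*, 753–763.
8. Feng, L.; Zhuang, D. Semiparametric elliptical mixture clustering for high-dimensional data. arXiv:2605.08995, 2026.
9. Bordes, L.; Mottelet, S.; Vandekerkhove, P. Semiparametric estimation of a two-component mixture model. *Ann. Stat.* **2006**, *34*, 1204–1232.
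10. Hunter, D.R.; Wang, S.; Hettmansperger, T.P. Inference for mixtures of symmetric distributions. *Ann. Stat.* **2007**, *35*, 224–251.
11. Hall, P.; Zhou, X.-H. Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Stat.* **2003**, *31*, 201–224.
12. Aragam, B.; Dan, C.; Xing, E.P.; Ravikumar, P. Identifiability of nonparametric mixture models and Bayes optimal clustering. *Ann. Stat.* **2020**, *48*, 2277–2302.
13. Pirio, L. Abelian functional equations, planar web geometry and polylogarithms. arXiv:math/0212146, 2002.
14. Fazoli, G.; Pereira, J.V. Abelian relations are Liouvillian. arXiv:2609.21007, 2026.
15. Seeley, R.T. Eigenfunction expansions of analytic functions. *Proc. Am. Math. Soc.* **1969**, *21*, 734–738.
16. Birgé, L.; Massart, P. Rates of convergence for minimum contrast estimators. *Probab. Theory Relat. Fields* **1993**, *97*, 113–150.
17. Bickel, P.J. On adaptive estimation. *Ann. Stat.* **1982**, *10*, 647–671.
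18. Newman, D.J.; Slater, M. Waring's problem for the ring of polynomials. *J. Number Theory* **1979**, *11*, 477–487.
19. Hörmander, L. *The Analysis of Linear Partial Differential Operators I*, 2nd ed.; Springer: Berlin, Germany, 1990.
20. Van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
21. Breiman, L.; Friedman, J.H. Estimating optimal transformations for multiple regression and correlation. *J. Am. Stat. Assoc.* **1985**, *80*, 580–598.
22. Lockhart, R.B.; McOwen, R.C. Elliptic differential operators on noncompact manifolds. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* **1985**, *12*, 409–447.
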